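# ESTIMATION OF A BIVARIATE DENSITY AND ITS DERIVATIVES UNDER A ONE-SIDED LIPSCHITZ CONDITION IN UNKNOWN DIRECTIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

A recurring question in density estimation is how little smoothness will support a given rate of convergence. Blum and Susarla (1977) obtained a rate for the νth derivative of a univariate density at x under a Lipschitz condition from the left of x only. They also indicated extensions to arbitrary sets of points and to several variables. The plane has no distinguished left, and the weakest reading of their condition there is that it holds from *some* direction, which is unknown and may change arbitrarily with x.

Let $X_1,\cdots,X_n$ be i.i.d. with density f on $R^2$, and let $g=\partial^\nu f/\partial x_2^\nu$, $\nu\geq0$. Fix $0<\beta\leq1$, $\alpha>\beta$ and $L>0$. We assume throughout that

(A0) $\quad f\leq L$, $\ |g|\leq L$, and $|g(x)-g(y)|\leq L|x-y|^\beta$ for all x, y.

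The condition to be studied at a point x is

(A1) $\quad$ there is a unit vector $u=u(x)$ with $|g(x-tu)-g(x)|\leq Lt^\alpha$ for $0\leq t\leq1$.

Put
$$q_0=2+\frac1\alpha+\frac{2\nu+1}{\beta}.$$
If u(x) were known, a smooth kernel on an $\ell\times w$ rectangle along the segment would have bias $O(\ell^\alpha+w^\beta)$ and variance $O((n\ell w^{2\nu+1})^{-1})$. Its error at x would be $O(n^{-1/q_0})$. We prove the following for unknown directions, taking α, β and L as known.

(i) If (A1) holds at every point of a neighbourhood of the unit square, the minimax rate in $L_q$ of the square is exactly $n^{-1/q_0}$ for $1\leq q<q_0$, a range which includes $q=2$ (Theorems 3.2 and 3.3). No regularity of $u(\cdot)$ is needed, and not even a logarithm is lost.

(ii) For ν = 0, under the same assumption, the minimax rate at a single point is $n^{-\beta/(2\beta+2)}$, which (A0) gives by itself (Theorem 3.4).

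(iii) For ν = 0, the rate in (i) is missed by a power of n if (A1) may fail on a known set, depending on n, whose area tends to zero. This is so even when the loss ignores that set (Theorem 3.5).

For α ≤ 1 and a known coordinate direction, $n^{-1/q_0}$ is the usual anisotropic rate; for densities see Goldenshluger and Lepski (2011) and its references. Unknown directions which do not vary with x are treated by Goldenshluger and Lepski (2009) and Lepski and Rebelles (2020). Varying directions occur in Donoho (1999) and Le Pennec and Mallat (2005), where they follow smooth edges. The closest work known to us is Juditsky, Lepski and Tsybakov (2009), where they follow the level sets of a smooth inner function. Bertin and Klutchnikoff (2026) consider pointwise estimation on domains of complicated shape. None of these papers allows an arbitrary unknown field of directions.

The obstacle to (i) is that segments can overlap heavily, as in the set of Nikodym (1927), so that many points draw on the same observations. This is the source of (iii). When every point has a segment, the topology of the plane removes the obstacle. The result is an entropy bound, Theorem 3.1, which is the main step of the paper.

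Let $S=[0,1]^2$ and $U=[-1,2]^2$, and let $|A|$ denote area. Positive constants C and c may depend on α, β, ν, L, q and on functions fixed once and for all, but not on n or f.

## 2. Definition of $\hat g$

Let $\mathcal F(D)$ be the class of densities which satisfy (A0), and satisfy (A1) at every $x\in D$. Let $\mathcal G$ be the class of derivatives g of members of $\mathcal F(U)$.

An *(ε, η)-cover* is a finite collection of pairs (h, E), where $h:S\to[-L,L]$ and $E\subset S$ are Borel and $|E|\leq\eta$. We require that every $g\in\mathcal G$ have a pair with $|g-h|\leq\varepsilon$ on $S\setminus E$.

Let φ be the characteristic function of a smooth density K supported in the unit disc, and let $\psi_n$ be the sample characteristic function. We start from the Fourier inversion estimates
$$g_\mu(x)=(2\pi)^{-2}\int_{R^2}e^{-it\cdot x}(-it_2)^\nu\phi(\mu t)\psi_n(t)\,dt=\frac1n\sum_{j=1}^n(\partial_2^\nu K_\mu)(x-X_j),\tag{2.1}$$
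where $K_\mu(x)=\mu^{-2}K(x/\mu)$. Put
$$\varepsilon_m=2^mn^{-1/q_0},\qquad \eta_m=2^{-mq_0},\qquad \mu_m=\varepsilon_m^{1/\beta}.$$
For each $m\geq0$ with $\varepsilon_m\leq1$, fix an $(\varepsilon_m,\eta_m)$-cover of least cardinality. Let $\mathcal A_m$ be the finite collection of sets
$$\{x\in S: h(x)-h'(x)>j\varepsilon_m\}\setminus(E\cup E'),\qquad j=0,1,\cdots,\tag{2.2}$$
formed from two pairs of this cover. Define
$$W(v)=\max_m\max_{A\in\mathcal A_m}\frac{\left|\int_A(g_{\mu_m}-v)\right|}{\varepsilon_m\{|A|+(m+1)\eta_m\}}.\tag{2.3}$$
Fix a sequence in $\mathcal G$ which is dense for uniform convergence on S. The estimator $\hat g$ is the first member of the sequence with $W(\hat g)<\inf_{\mathcal G}W+1$. This is a multiscale form of the minimum distance method of Yatracos (1985).

## 3a. Entropy of $\mathcal G$

In this section we divide g by L, and so take L = 1. Fix $0<\varepsilon\leq1$ and put
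$$\ell=\varepsilon^{1/\alpha},\qquad w=\varepsilon^{1/\beta},\qquad r=\ell/4.$$
Let $B\subset B'$ be closed discs of radii r and 2r with a common centre in S. Then $B'\subset U$.

An *arm* of $x\in B'$ is a segment from x to a point of $\partial B'$ on which $|g-g(x)|\leq\varepsilon$. By (A1), every point of B′ has an arm. A point of $\partial B'$ also counts as an arm of itself.

A connected subset of B′ is *flat* if the oscillation of g on it is at most 6ε. Arms are flat, and so are arcs of length at most w.

The first lemma is the place where we need arms at all points.

LEMMA 3.1. *Let $a,b\in\partial B'$. Suppose that $g(a)-z$ and $g(b)-z$ have opposite signs and both exceed ε in modulus. Then some x with $g(x)=z$ has two arms which end in different components of $\partial B'\setminus\{a,b\}$.*

PROOF. Let $I_1,I_2$ be the two closed arcs from a to b. Let $F_j$ be the set of $x\in B'$ which satisfy $g(x)=z$ and have an arm ending in $I_j$. The sets $F_j$ are compact, their union is $B'\cap\{g=z\}$, and $I_j\cap\{g=z\}\subset F_j$.

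The continuous function
$$k(x)=\operatorname{dist}(x,F_1\cup I_1)-\operatorname{dist}(x,F_2\cup I_2)$$
is nonpositive on $I_1$ and nonnegative on $I_2$. Regard B′ as a topological square, two opposite sides of which are short arcs about a and b on which $g-z$ keeps its sign.

The theorem of Poincaré and Miranda (see Miranda (1940)) states that two continuous functions on a square have a common zero if each is nonpositive on one side and nonnegative on the opposite side, the two pairs of sides being different. It gives x with $g(x)=z$ and $k(x)=0$. One of the two distances vanishes at x, so both do, and $x\in F_1\cap F_2$. No arm of x can end at a or b, and the lemma follows.

Consider two arms of x with distinct ends. Their union V is called a *wall of level* g(x). The ends divide $\partial B'$ into two closed arcs. Joining x by segments to all points of one arc gives a *wedge* T, and the other arc gives the opposite wedge $T^*$. Both wedges are closed and connected, with $T\cup T^*=B'$ and $T\cap T^*=V$. Hence a connected subset of B′ which misses V lies in just one of them. Each wedge is the part of B′ in a union or an intersection of two closed half-planes.

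Fix $o\in\partial B'$. We admit $T_0=B'$ as a wedge of level $z_0=g(o)$, with $V_0=T_0^*=\{o\}$.

A *chain* is a sequence of wedges $T_0,\cdots,T_k$, starting with this one, whose walls $V_j$ and levels $z_j$ satisfy
$$T_{j+1}\subset T_j\setminus V_j,\qquad |z_{j+1}-z_j|=10\varepsilon.$$
The *depth* d(x) is the supremum of k over chains with $x\in T_k$. It is a discrete substitute for distance in Kronrod's (1950) tree of components of level sets.

LEMMA 3.2. *Let $T_0,\cdots,T_k$ be a chain and let $x\in T_k$.*

(a) *If $k\geq1$, every flat set containing x lies in $T_{k-1}$. Consequently d varies by at most 1 on a flat set, and $d\leq C\ell/w$.*

(b) *If $d(x)\leq k+2$, then $|g(x)-z_k|<40\varepsilon$.*

PROOF. The values of g on $V_k$ differ from those on $V_{k-1}$ by at least 8ε. A flat set containing x therefore misses one of these walls and lies in the corresponding wedge. This proves the first statement of (a), and the second follows. For the third, note that $d(o)=0$ and that any point is joined to o by at most $C\ell/w$ flat segments.

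For (b) we show that if $|g(x)-z_k|\geq20\varepsilon$, the chain can be extended by a wedge which contains x and whose level z is 10ε nearer to g(x). If $|g(x)-z_k|\geq40\varepsilon$, this can be done three times, contrary to $d(x)\leq k+2$.

Let a be the end of an arm of x, and let b be an end of $V_k$. Lemma 3.1 gives a wall V of level z whose ends separate a from b on the circle. Let T be its wedge containing a. The arm of x and the walls V and $V_k$ are pairwise disjoint, because the ranges of g on them are. Thus $x\in T$ and $a\in T_k\setminus V_k$.

One of the two arcs from b to a therefore lies in $T_k$, and this arc contains an end of V. Since V is connected and misses $V_k$, we get $V\subset T_k\setminus V_k$. So the connected set $T_k^*$ misses V. As it contains b, it misses T. That is, $T\subset T_k\setminus V_k$, which completes the proof.

We next sort the points of B by the position of their arms. Choose one arm for each $x\in B$. Let $\theta(x)\in[0,2\pi)$ be the polar angle, about the centre of B, at which the arm last meets $\partial B$. Let $\theta'(x)$ be the polar angle of its end, continued along the arm from θ(x).

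The pair $(\theta,\theta')$ lies in $[-2,14)^2$. For $j\geq0$, divide this square into $4^j$ congruent half-open squares, said to be of generation j. For such a square Q put
$$Y_Q=\{x\in B:(\theta(x),\theta'(x))\in Q\},$$
and call Q *occupied* if $Y_Q$ is not empty. An *antidiagonal* consists of the squares of one generation whose row and column indices have a given sum.

Let J be the least integer with $16r2^{-J}\leq w$, so that $2^J$ is of order $\ell/w$. Starting from generation 0, we form a tree. A node Q of generation $j<J$ is replaced by its occupied children if it is the only occupied square on its antidiagonal. All other nodes are leaves. The sets $Y_Q$ of the leaves partition B.

LEMMA 3.3. (a) *There are at most $2^{j+2}$ nodes of generation j.*

(b) *If Q is a leaf, $Y_Q$ is contained in a flat set.*

(c) *If Q is a node of generation j, then d and $g/\varepsilon$ vary by at most $C2^{J-j}$ on $Y_Q$. Also, $Y_Q$ lies in a rectangle $\Gamma_Q$ of area at most $Cr^22^{-j}$, which does not depend on g.*

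PROOF. Generation $j-1$ has fewer than $2^j$ antidiagonals, and at most one square is divided on each. This gives (a).

Between the two circles, the polar angle along an arm is a continuous function of the radius. Hence the arms of x and y meet if $\theta(x)<\theta(y)$ and $\theta'(x)>\theta'(y)$.

If a leaf Q has generation less than J, its antidiagonal contains another occupied square. An arm belonging to that square, say the arm of y, meets the arms of all points of $Y_Q$. The union of these arms is connected, and $|g-g(y)|\leq3\varepsilon$ on it. If Q has generation J, its arms all meet an arc of $\partial B$ of length at most w, and together with this arc they form a flat set. This proves (b).

Two points of $Y_Q$ are joined by parts of their arms and an arc of $\partial B$ of length at most $2^{J-j}w$. With Lemma 3.2(a), this gives the first part of (c).

Finally, if the arm of x leaves B at p and ends at p′, then $x=p+t(p-p')$ with $0\leq t\leq2$. The square Q determines p and p′ to within $Cr2^{-j}$. So $Y_Q$ lies within $Cr2^{-j}$ of a segment of length at most 6r determined by Q.

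The three lemmas combine to give

THEOREM 3.1. *For $0<\varepsilon,\eta\leq1$, the class $\mathcal G$ has an (ε, η)-cover with at most $\exp\{C\varepsilon^{-1/\alpha-1/\beta}\log(2/\eta)\}$ members.*

PROOF. We first work in B. Choose $x_Q\in Y_Q$ for every node, and put $d_Q=d(x_Q)$. For a leaf Q, take a longest chain for $x_Q$, and let $T_Q$ be its term of index $k_Q=\max(d_Q-1,0)$. By Lemmas 3.2(a) and 3.3,
$$Y_Q\subset\Gamma_Q\cap T_Q.$$

Given $x\in B$, choose among the leaves with $x\in\Gamma_Q\cap T_Q$ one for which $d_Q$ is largest. The leaf Q′ with $x\in Y_{Q'}$ is a candidate, so
$$d(x)\leq d_{Q'}+1\leq d_Q+1\leq k_Q+2.$$
Lemma 3.2(b) now applies to both x and $x_Q$, with the chain ending at $T_Q$. Hence
$$|g(x)-g(x_Q)|<80\varepsilon.\tag{3.1}$$
Thus g is determined on B to within 81ε by the tree, the integers $d_Q$ and $\lfloor g(x_Q)/\varepsilon\rfloor$, and the sets $\Gamma_Q\cap T_Q$. We count these in turn.

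The tree has at most $C2^J$ nodes, each with at most 16 possible sets of children. So there are at most $\exp(C2^J)$ trees.

The two integers at the root have at most $C2^J/\varepsilon$ possible values. By Lemma 3.3(c), those at a node of generation j have at most $C4^{J-j}$ possible values once those at its parent are given.

For a rectangle Γ and $0<\tau\leq1$, there is a list of at most $(2/\tau)^C$ pairs $G^-\subset G^+\subset\Gamma$ with $|G^+\setminus G^-|\leq\tau|\Gamma|$, such that the part of Γ in any union or intersection of two half-planes lies between the members of some pair. To see this, map Γ affinely onto the unit square and enclose each boundary line in a strip of width cτ taken from a grid.

For a leaf of generation j, apply this to $\Gamma_Q$ and the half-planes defining $T_Q$, with $\tau=\eta2^{j-J}$. Let E be the union of the resulting sets $G^+\setminus G^-$. Each has area at most $C\eta r^22^{-J}$, so $|E|\leq C\eta r^2$. On $B\setminus E$, the chosen pairs decide membership of every $\Gamma_Q\cap T_Q$.

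The logarithm of the total number of choices is at most
$$C\log(2/\varepsilon)+C\sum_{j=0}^J2^j\{J-j+\log(2/\eta)\}\leq C(\ell/w)\log(2/\eta).$$
Here $\log(2/\varepsilon)\leq C\ell/w$ because $\alpha>\beta$.

Now partition S into at most $C\ell^{-2}$ pieces, each contained in a disc B. Combine the approximations and truncate them to $[-1,1]$. This gives an $(81\varepsilon,C\eta)$-cover whose cardinality has logarithm at most $C(\ell w)^{-1}\log(2/\eta)$. Rescaling ε and η completes the proof.

REMARK 3.1. It follows that the ordinary ε-entropy of $\mathcal G$ in $L_q(S)$ is $O(\varepsilon^{-1/\alpha-1/\beta})$ for every finite q. Indeed, two functions are within Cε in $L_q$ if they share a pair in a $(2^m\varepsilon,2^{-(q+1)m})$-cover for every m with $2^m\varepsilon\leq1$.

## 3b. Mean convergence of $\hat g$

We now turn the entropy bound into a bound on the risk. Norms are taken over S.

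THEOREM 3.2. *For $1\leq q<q_0$,*
$$\sup_{f\in\mathcal F(U)}E[\|\hat g-g\|_q^q]\leq Cn^{-q/q_0}.$$
*In particular, the mean integrated square error is $O(n^{-2/q_0})$ uniformly over $\mathcal F(U)$.*

PROOF. We first show that $Z=W(g)$ has bounded moments. Since $E[g_\mu]=K_\mu*g$, the bias of $g_{\mu_m}$ is at most $L\varepsilon_m$. It contributes at most L to Z.

By (2.1), $\int_Ag_\mu$ is the average of the variables $\zeta(X_j)$, where $\zeta(y)=\int_A(\partial_2^\nu K_\mu)(x-y)\,dx$. Young's inequality and $f\leq L$ give
$$|\zeta|\leq C\mu^{-\nu},\qquad E[\zeta^2(X_1)]\leq C\mu^{-2\nu}|A|.$$
Put $H_m=(m+1)\varepsilon_m^{-1/\alpha-1/\beta}$. By Theorem 3.1, $\mathcal A_m$ has at most $e^{C_1H_m}$ members. The definition of $q_0$ gives
$$\mu_m^{-2\nu}H_m/n=\varepsilon_m^2(m+1)\eta_m.$$
Let $y\geq1$ and $A\in\mathcal A_m$. By Bernstein's inequality, outside an event of probability $2e^{-yH_m}$, the integral $\int_Ag_{\mu_m}$ differs from its mean by at most
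$$C\mu_m^{-\nu}\{(|A|yH_m/n)^{1/2}+yH_m/n\}\leq Cy\varepsilon_m\{|A|+(m+1)\eta_m\}.$$
Sum over A and m, using $H_m\geq m+1$. For $y\geq C_1+1$ we get
$$P(Z>Cy)\leq Ce^{-y}.\tag{3.2}$$

Since $W(\hat g)\leq Z+1$, every $A\in\mathcal A_m$ satisfies
$$\left|\int_A(\hat g-g)\right|\leq(2Z+1)\varepsilon_m\{|A|+(m+1)\eta_m\}.\tag{3.3}$$
Let (h, E) and (h′, E′) be pairs approximating $\hat g$ and g, and let A be the set (2.2) with $j=\lceil4Z+4\rceil$. On A we have $\hat g-g>(4Z+2)\varepsilon_m$, so (3.3) gives $|A|\leq(m+1)\eta_m$. Outside $A\cup E\cup E'$ we have $\hat g-g\leq(j+2)\varepsilon_m$.

The same argument applies to $g-\hat g$. Hence
$$|\{x\in S:|\hat g-g|>C(1+Z)2^m\varepsilon_0\}|\leq2(m+3)2^{-mq_0}.$$
If $C\geq2L$, this also holds when $2^m\varepsilon_0>1$, because the set is then empty. Summing over m gives $\|\hat g-g\|_q\leq C(1+Z)\varepsilon_0$ for $q<q_0$. The theorem now follows from (3.2).

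## 3c. Lower bounds when (A1) holds throughout U

All our lower bounds use the same device. Fix a smooth density $f_0$ which is a positive constant on $[-9,9]^2$ and satisfies (A0) with L/2. A sufficiently wide dilate of a smooth compactly supported density with a flat top will do. Fix also a smooth density χ supported in $[5,6]^2$.

For functions $\xi_\omega$, $\omega\in\{0,1\}^N$, vanishing off $[-3,4]^2$, put
$$f_\omega=f_0+\xi_\omega-\Big(\int\xi_\omega\Big)\chi,\qquad g_\omega=\partial_2^\nu f_\omega.$$
At a point of U, $g_\omega$ satisfies (A1) whenever $\partial_2^\nu\xi_\omega$ does. Call ω and ω′ *adjacent* if they differ in one coordinate. The next lemma is a form of that of Assouad (1983).

LEMMA 3.4. *There is $c_0>0$ with the following property. Suppose that $|\xi_\omega|$, $|\partial_2^\nu\xi_\omega|$ and the β-Hölder constant of $\partial_2^\nu\xi_\omega$ are at most $c_0$, and that $n\int(\xi_\omega-\xi_{\omega'})^2\leq c_0$ for adjacent ω, ω′. Then the $f_\omega$ are densities satisfying* (A0), *and adjacent laws of the sample are within 1/2 in total variation.*

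*Suppose also that $Z_1,\cdots,Z_N\subset S$ are disjoint, that $g_\omega$ on $Z_j$ depends only on $\omega_j$, and that its two versions are at least b apart in $L_1(Z_j)$. Then every estimator $\tilde g$ satisfies*
$$\max_\omega E_\omega\int_{\cup Z_j}|\tilde g-g_\omega|\geq Nb/4.$$

PROOF. For small $c_0$, (A0) is immediate, and $f_\omega$ is bounded below wherever it differs from $f_0$. The squared Hellinger distance between adjacent densities is then at most $C\int(\xi_\omega-\xi_{\omega'})^2\leq Cc_0/n$. This gives the bound in total variation.

If ω and ω′ differ only in coordinate j, the triangle inequality now shows that the sum of their risks on $Z_j$ is at least b/2. Average over ω and sum over j.

From here on $\ell=\varepsilon^{1/\alpha}$ and $w=\varepsilon^{1/\beta}$, and $\chi_0$ is a smooth function which equals 1 on $[-2,3]$ and vanishes off $[-3,4]$. We use repeatedly that a function bounded by cε, with Lipschitz constant $c\varepsilon/w$, has β-Hölder constant at most 2c.

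THEOREM 3.3. *For all large n and every estimator $\tilde g$,*
$$\sup_{f\in\mathcal F(U)}E[\|\tilde g-g\|_1]\geq cn^{-1/q_0}.$$
*If $\alpha\leq1$, this remains true on the subclass with $u(x)\equiv(1,0)$.*

PROOF. Take $\varepsilon=n^{-1/q_0}$. Index ω by the rectangles $[j\ell,(j+1)\ell)\times[kw,(k+1)w)$ contained in S. Let $\Lambda(t)=\frac12\max\{0,\min(t,1-t)\}$, and let $\Psi\neq0$ be smooth with support in (0, 1/4). With c small, put
$$\xi_\omega(x)=c\varepsilon w^\nu\chi_0(x_1)\sum_k\Psi\Big(\frac{x_2}{w}-k-\sum_j\omega_{jk}\Lambda\Big(\frac{x_1}{\ell}-j\Big)\Big).$$
The kth term is supported in the band $k\leq x_2/w\leq k+\frac12$.

We verify (A1) at $x\in U$. If x is in none of the bands, use a horizontal direction. If x is in the kth band, follow the polygonal line through x on which the argument of the kth term is constant. This line meets no other band, and in at least one direction it is straight for a length ℓ/4. Along that direction $\partial_2^\nu\xi_\omega$ is constant for $t\leq\ell/4$. For larger t it changes by at most $Cc\varepsilon\leq Lt^\alpha$.

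Changing one coordinate of ω affects one rectangle only, and
$$\int(\xi_\omega-\xi_{\omega'})^2\leq Cc^2\varepsilon^2w^{2\nu+1}\ell=Cc^2/n.$$
The two versions of $g_\omega$ on that rectangle differ in $L_1$ by a constant multiple of $\varepsilon\ell w$. The number of rectangles is of order $(\ell w)^{-1}$, so Lemma 3.4 gives the first statement.

For the second, use instead
$$\xi_\omega(x)=c\varepsilon w^\nu\sum_{j,k}\omega_{jk}\Lambda(x_1/\ell-j)\Psi(x_2/w-k).$$
The horizontal increments of $\partial_2^\nu\xi_\omega$ are at most $Cc\varepsilon\min(1,t/\ell)\leq Lt^\alpha$, and the rest of the argument is unchanged.

Theorems 3.2 and 3.3 together give statement (i). The next result shows that the gain in (i) cannot be had at a prescribed point.

THEOREM 3.4. *Let ν = 0 and $x\in S$. The minimax mean square error for estimating f(x) over $\mathcal F(U)$ is of exact order $n^{-2\beta/(2\beta+2)}$, whatever the value of $\alpha>\beta$.*

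PROOF. The estimate (2.1) with $\mu=n^{-1/(2\beta+2)}$ attains this order under (A0).

For the lower bound, put $A_1=2+s$, $A_2=t-1$, $A_3=2-s$, $A_4=-t-1$, and
$$P_0(s,t)=\max\{\min(A_1,A_2),\min(A_3,A_4)\},\qquad P_1=\max\{P_0,\min(A_1,A_3)\}.$$
At the origin $P_0=-1$ and $P_1=2$. If $P_1>P_0$, then $\max(A_2,A_4)<\min(A_1,A_3)$, that is, $|s|+|t|<3$.

We claim that from every point there is a half-line on which $P_j$ keeps its value z. Both functions are invariant under $(s,t)\mapsto(-s,-t)$, which exchanges $A_1$ with $A_3$ and $A_2$ with $A_4$. It is therefore enough to consider two cases.

Suppose first that z is attained by a minimum which involves $A_1$ and equals $A_1$. Let t increase. That minimum remains z, no minimum involving $A_1$ exceeds z, and $\min(A_3,A_4)$ does not increase.

Suppose next that $z=A_2<A_1$. Let s increase. Then $\min(A_1,A_2)$ remains z, and $\min(A_3,A_4)$ does not increase. For $P_1$ we also have $A_3\leq z$ at the start, and $A_3$ decreases. This proves the claim.

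Take $\varepsilon=n^{-\beta/(2\beta+2)}$. Let $\bar P_j$ be $P_j$ truncated to [0, 1], and put
$$\xi_j(y)=c\varepsilon\chi_0(y_1)\chi_0(y_2)\bar P_j((y-x)/w),\qquad j=0,1.$$
Then $\int(\xi_1-\xi_0)^2\leq Cc^2\varepsilon^2w^2=Cc^2/n$. By the claim and Lemma 3.4, the two resulting densities belong to $\mathcal F(U)$, and their sample laws are within 1/2 in total variation. Their values at x differ by cε, which proves the theorem.

REMARK 3.2. These two densities differ by cε on a subset of S of area of order $w^2$. The minimax $L_q$ rate for ν = 0 is therefore no faster than $n^{-(\beta+2/q)/(2\beta+2)}$. So Theorem 3.2 fails for sufficiently large q.

## 3d. A lower bound when (A1) holds on a subset

With known directions, the rate $n^{-1/q_0}$ holds uniformly on any set where (A1) holds. With unknown directions it can fail even in $L_1$ of such a set. The proof rests on a finite configuration in the spirit of Nikodym (1927), which we then iterate by affine maps. Self-affine iteration was used for a related problem on points and lines by Logunov and Zakharov (2025).

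LEMMA 3.5. *Given $\gamma>0$, there are $0<\lambda<1$, $0<\kappa\leq\lambda/4$, closed intervals $I_1,\cdots,I_N\subset[0,1]$ of length λ, and affine functions $y_1,\cdots,y_N$ such that*

(a) *$|y_j|\leq1/2$ on* [0, 1], *and $|y_j'|\leq\lambda/2$;*

(b) *$|y_j-y_k|\geq5\kappa$ on the convex hull of $I_j\cup I_k$, for $j\neq k$;*

(c) $N\lambda\kappa\geq\lambda^\gamma$.

PROOF. Choose $0<a<1/2$ with $1-2a^2>(1-a)^\gamma$. Then choose m so large that $\lambda=(1-a)^m$ satisfies $a(1-2a^2)^m/10\geq\lambda^\gamma$.

A *pencil* [P, Q] over a closed interval I is the set of convex combinations of two affine functions with $P<Q$ on I. Its area is $\int_I(Q-P)$. A *system* is a finite family of pencils over subintervals of [0, 1], such that members of two different pencils never agree on the convex hull of their intervals. By compactness, their differences there are bounded away from zero.

Start with the single pencil $[-1/4,1/4]$ over [0, 1], and refine as follows. Divide each pencil into M equal pencils, and keep the middle fraction $1-a^2$ of each. Let [P, Q] be one of these pieces, over $I=[s,t]$. Let $P^*$ be the affine function with $P^*(s)=Q(s)$ and $P^*(t)=P(t)$. Replace the piece by
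$$[P-\tau,P^*-\tau]\ \text{over}\ [s,t-a(t-s)]\qquad\text{and}\qquad[P^*+\tau,Q+\tau]\ \text{over}\ [s+a(t-s),t].$$
In other words, we cut a thin trapezoid along a diagonal, move the two triangles apart, and remove their tips.

For small τ > 0, the new pencils from one parent are disjoint over all of I. Every new member is within $O(1/M)+\tau$ of a member of its parent, uniformly on [0, 1]. Hence, for large M and then small τ, pencils from different parents also remain separated, and we again have a system. The intervals shrink by the factor $1-a$. The total area is multiplied by $(1-a^2)^2\geq1-2a^2$.

Refine m times, keeping the sum of the perturbations below λ/4. Every member is then within λ/4 of a constant in $[-1/4,1/4]$ on [0, 1], which gives (a).

In each final pencil [P, Q] we have $\min_I(Q-P)=a\max_I(Q-P)$. From it choose at least $\min_I(Q-P)/(5\kappa)$ members which are at least 5κ apart on I. For small κ the chosen functions satisfy (b). Moreover $N\lambda\kappa$ is at least a/5 times the total area, and that area is at least $(1-2a^2)^m/2$. This gives (c).

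THEOREM 3.5. *Let ν = 0. There is $\delta=\delta(\alpha,\beta)>0$ with the following property. For all large n there is a compact $D\subset U$, with $|U\setminus D|\leq n^{-\delta}$, such that every estimator $\tilde f$, which may depend on D, satisfies*
$$\sup_{f\in\mathcal F(D)}E\int_{D\cap S}|\tilde f-f|\geq n^{-1/q_0+\delta}.$$

PROOF. Apply Lemma 3.5 with $\gamma=1/(3q_0)$, and write $I_j=[s_j,s_j+\lambda]$. Define
$$G^-=\{x:x_1\leq1,\ |x_2|\leq1+\lambda(-x_1)_+\},$$
$$G^+=\{x:x_1\geq0,\ |x_2|\leq1+\lambda(x_1-1)_+\},$$
$$\Phi_j(x)=\big(s_j+\lambda x_1,\ y_j(s_j+\lambda x_1)+\kappa x_2\big).$$
The sets $\Phi_j(G^\pm)$ lie within vertical distance $\kappa\{1+\operatorname{dist}(x_1,I_j)\}$ of the graph of $y_j$. By (a) of Lemma 3.5, $\Phi_j(G^\pm)\subset G^\pm$.

For $j\neq k$, any abscissa common to $\Phi_j(G^-)$ and $\Phi_k(G^+)$ lies in the convex hull of $I_j\cup I_k$. By (b), these sets are disjoint. Being finite unions of closed convex polyhedra, they are at a positive distance.

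For a word $v=(j_1,\cdots,j_m)$, put $\Phi_v=\Phi_{j_1}\circ\cdots\circ\Phi_{j_m}$. Its linear part is $x\mapsto(\lambda^mx_1,\ b\lambda^mx_1+\kappa^mx_2)$ with $|b|\leq1$, and the inverse of this map has norm at most $3\kappa^{-m}$. By considering the first place where two distinct words v, v′ of length m differ, we get
$$\operatorname{dist}(\Phi_v(G^-),\Phi_{v'}(G^+))\geq c_1\kappa^m,\tag{3.4}$$
where $0<c_1\leq1/2$ does not depend on m.

Now set
$$\rho=\Big(\frac1\beta-\frac1\alpha\Big)\frac{\log\lambda}{\log\kappa},\qquad\sigma=\min\Big(\frac1{2\alpha},\frac{\rho}{3q_0}\Big),\qquad\varepsilon=n^{-1/(q_0+\rho)}.$$
Let m be the largest integer with $\kappa^m\geq w/\ell$. Then $\lambda^m$ is of order $\varepsilon^\rho$.

Place at least $c\varepsilon^\sigma\ell^{-2}$ disjoint copies of the box $[-2,3]\times[-3,3]$, scaled by ℓ, in the strip $[0,1]\times[0,\varepsilon^\sigma]$. Each box receives a bit $\omega_v$ for each word v of length m. In the coordinates of the box, put
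$$Z_v=\Phi_v([\tfrac12,1]\times[-1,1]),\qquad A_v=\Phi_v(G^-\cap\{x_1\leq\omega_v\})\cap\{x_1\geq-1\}.$$
The sets $Z_v$ are disjoint by (3.4). Let $A_\omega$ be the union of the $A_v$ over all words and boxes. In the original coordinates, put
$$\xi_\omega(x)=c\varepsilon\Big(1-\frac{\operatorname{dist}(x,A_\omega)}{c_1w}\Big)_+.$$
Let D consist of all the $Z_v$ and all points of U with $x_2\notin(0,\varepsilon^\sigma)$. At points of the latter kind, (A1) holds horizontally.

Let $x\in Z_v$, and consider the line through x which is the image under $\Phi_v$ of a horizontal line. If $\omega_v=1$, the segment of length ℓ to the left of x lies in $A_\omega$, so $\xi_\omega=c\varepsilon$ on it.

If $\omega_v=0$, take the segment of length ℓ to the right of x. It is at distance at least $c_1w$ from the other sets $A_{v'}$ of the same box, by (3.4). It is at distance at least $\ell\lambda^m/2\geq w/2$ from $A_v$, and at least ℓ from the other boxes. So $\xi_\omega=0$ on it.

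For $t\geq\ell$, any increment of $\xi_\omega$ is at most $c\varepsilon\leq Lt^\alpha$. Thus (A1) holds throughout D, and $\xi_\omega=c\varepsilon\omega_v$ on $Z_v$.

Changing one bit alters $\xi_\omega$ only within distance w of a parallelogram whose sides are of order $\lambda^m\ell$ and w. Hence, for adjacent ω and ω′,
$$\int(\xi_\omega-\xi_{\omega'})^2\leq Cc^2\varepsilon^2\lambda^m\ell w\leq Cc^2\varepsilon^{q_0+\rho}=Cc^2/n.$$
By (c) of Lemma 3.5, the total area of the $Z_v$ is at least $c\varepsilon^\sigma(N\lambda\kappa)^m\geq c\varepsilon^{\sigma+\gamma\rho}$. Lemma 3.4 therefore bounds the risk below by $c\varepsilon^{1+\sigma+\gamma\rho}$. Since
$$\frac{1+\sigma+\gamma\rho}{q_0+\rho}\leq\frac{1+2\rho/(3q_0)}{q_0+\rho}<\frac1{q_0}$$
and $|U\setminus D|\leq3\varepsilon^\sigma$, the theorem holds for all sufficiently small δ.

## 4. Concluding remarks

Theorem 3.2 does not require identical distributions. Suppose that the $X_j$ are independent with densities $f_j$, and that only the average $\bar f=n^{-1}\sum f_j$ belongs to $\mathcal F(U)$. Then $E[g_\mu]=K_\mu*\partial_2^\nu\bar f$ and $\sum_jE[\zeta^2(X_j)]=n\int\zeta^2\bar f$. The same proof therefore gives the same rate for $\partial_2^\nu\bar f$, one of the quantities mentioned at the end of Blum and Susarla (1977).

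The estimator $\hat g$ establishes what is attainable, and no claim is made that it can be computed efficiently. We have not determined the minimax rate for $q\geq q_0$, or the best exponent in Theorem 3.5.

The proof of Theorem 3.1 depends on the fact that two segments can separate a disc. We do not know whether unknown directions are also free of cost in three or more dimensions.
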